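# On the Critical Dimension of Semiparametric Exponential Family Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many nodes a dense semiparametric exponential family graphical model can have if an edge is to be tested at the root-$n$ rate. Suppose that the endpoints of the edge $(j,k)$ are discrete, absolutely continuous, or mixtures of the two, and let $\delta_j$ be the probability that node $j$ falls outside its atoms. We prove that root-$n$ inference is possible when $d/n$ tends to a limit below $\max(\delta_j,\delta_k)$, and impossible in the minimax sense when the limit is above this value. Regression on node $j$ alone has the threshold $\delta_j$, so the symmetry of the parameters can change the attainable rate. The threshold is reached by a permutation interval that does not use the node types and requires no sparsity, eigenvalue or smoothness condition. Below the threshold, these intervals cover all interactions simultaneously and have length $O(\sqrt{\log d/n})$.

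## 1 Introduction

Suppose that we observe $n$ independent copies of a vector $\boldsymbol X=(X_1,\ldots,X_d)^T$ with coordinates of mixed types, and wish to decide which pairs of coordinates are conditionally dependent. Yang, Ning and Liu (2018) introduced the semiparametric exponential family graphical model for this purpose. Its joint distribution is

$$\mathbb P(d\boldsymbol x)\propto\exp\Big(\sum_{j<k}\beta_{jk}x_jx_k\Big)\prod_{j=1}^d\nu_j(dx_j),\tag{1.1}$$

where the base measures $\nu_j$ are unknown and $(j,k)$ is an edge when $\beta_{jk}=\beta_{kj}\ne0$. Their root-$n$ test of an edge treats all node types alike, but it needs the graph and an inverse Hessian to be sparse. For Gaussian data, the partial correlation test needs no sparsity and keeps the root-$n$ rate whenever $d/n$ stays below one. We ask what replaces the number one for other base measures, and whether it can be reached without knowing them.

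The answer is that only observations falling outside the atoms supply degrees of freedom. Eliminating the other coefficients of node $j$ fixes about $d$ linear combinations of its $n$ observed values. If fewer than $d$ of these values are non-atomic, generic linear combinations determine all of them, and nothing is left for inference. We make this precise in two steps.

First, we construct a confidence interval for $\beta_{jk}$ by conditioning on the order statistics of one endpoint and on a slightly perturbed projection onto the remaining nodes. The interval has length $O_{\mathbb P}(n^{-1/2})$ as soon as either endpoint has continuous mass exceeding $d/n$ by a fixed margin. Its tail bound is strong enough to treat all pairs at once. This gives graph recovery for dense models with order $n^2$ unknown interactions.

Second, we prove a matching lower bound, which holds even if the base measures of both endpoints are known. The critical value of $d/n$ is therefore $\max(\delta_j,\delta_k)$. The same arguments give the critical value $\delta_j$ for the nodewise regression model.

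### 1.1 Related Works

Inference on single edges of sparse graphs is studied by Ren et al. (2015), Yang et al. (2018) and Yu et al. (2020). For a complete graph, the conditions of Yang et al. (2018) require $d=o(n^{1/4})$. Without sparsity, Fisher (1924) treats Gaussian data, and Wasserman et al. (2013) study partial correlations and the obstruction at $d=n$.

For nonlinear parametric models without sparsity, Portnoy (1988) obtains asymptotic normality when $d^2=o(n)$. Lin et al. (2024) reach $d^{3/2}=o(n)$, up to logarithms, by the jackknife. Chang and Kuchibhotla (2026) reach $d\log^2(en)=o(n)$ for smooth functionals such as linear projection parameters. In the proportional regime, Sur and Candès (2019) and Chen et al. (2024) treat generalized linear models with a known link. Their covariates are Gaussian or are linear images of independent variables. We allow an unknown response family and an arbitrary joint law for the nuisance covariates. We are not aware of an earlier sharp threshold for mixed data.

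Our proofs draw on several existing ideas. Removing a base measure by conditioning on order statistics goes back to Kalbfleisch (1978); see also Liang and Qin (2000), Ning et al. (2017) and Sei and Yano (2024). Conditioning on a randomly perturbed sufficient statistic is the approximate co-sufficient sampling of Barber and Janson (2022), and our coverage proof follows their principle. Their theory concerns validity, whereas our main task is to bound the length.

The continuous mass is the information dimension of Rényi (1959). Wu and Verdú (2010) show that it is the number of linear measurements per coordinate needed to recover a mixed vector. Our lower bound combines their generic recovery argument with the efficiency theory of conditional scores in mixture models (Lindsay, 1983). Our upper bound needs a robust converse to recovery that remains valid when the order statistics are revealed.

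### 1.2 Notation

We write $[n]=\{1,\ldots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. For $\mathbf y\in\mathbb R^n$, let $O(\mathbf y)$ be its order statistics and $\mathbf y_\pi$ its rearrangement by a permutation $\pi$. We denote the law of $Y$ by $\mathcal L(Y)$ and the total variation distance by $\mathrm{TV}$. Inequalities between measures hold setwise. The positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $d$. We assume $n\ge3$.

### 1.3 Paper Organization

In §2 we define the continuous mass. We construct the intervals in §3, state the theoretical results in §4, and discuss their limitations in §5. All proofs are in the appendices.

## 2 The Continuous Mass of a Node

In (1.1), the $\nu_j$ may be any nonzero $\sigma$-finite measures on $\mathbb R$ for which the total mass is finite. Fix a pair $(j,k)$. Let $\boldsymbol Z$ collect the other nodes, and put $\eta_{j\setminus k}=\sum_{l\ne j,k}\beta_{jl}X_l$. Then

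$$\mathbb P(dx_j,dx_k\mid\boldsymbol Z)\propto\exp\big(\beta_{jk}x_jx_k+\eta_{j\setminus k}x_j+\eta_{k\setminus j}x_k\big)\nu_j(dx_j)\nu_k(dx_k).\tag{2.1}$$

**Definition 2.1** (Continuous mass). Let $p_j$ be the Lebesgue density of the absolutely continuous part of $\mathcal L(X_j)$. The continuous mass of node $j$ and its truncation at level $M$ are

$$\delta_j=\int p_j(x)\,dx,\qquad \delta_j(M)=\int\min\{p_j(x),M\}\,dx.$$

We have $\delta_j(M)\uparrow\delta_j$ as $M\to\infty$. The truncation serves only to make our constants uniform over distributions.

### 2.1 Examples

**Continuous Nodes:** Gaussian and exponential nodes have $\delta_j=1$. So does every node with a density, however irregular the density or its support may be.

**Discrete Nodes:** Binary, ordinal and count nodes have $\delta_j=0$.

**Zero-Inflated Nodes:** If $\nu_j$ is an atom at zero plus a density, then $\delta_j=\mathbb P(X_j\neq0)$. For two such nodes that are nonzero in 30% and 10% of the population, the critical dimension will be $d=0.3n$.

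## 3 Edge Inference without Sparsity

Let $\mathbf x_l\in\mathbb R^n$ contain the observations of node $l$. Let $\mathbf U\in\mathbb R^{r\times n}$ have orthonormal rows spanning the same space as $\{\mathbf x_l:l\ne j,k\}$, chosen as a function of these vectors. Thus $r\le d-2$.

### 3.1 A Perturbed Permutation Likelihood

In the regression of node $j$ on the other nodes, $O(\mathbf x_j)$ and $\mathbf U\mathbf x_j$ are together sufficient for the nuisance parameters. For generic data they also determine $\mathbf x_j$, so exact conditioning is useless. We instead draw an independent $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_r)$ and set

$$\mathbf t=\mathbf U\mathbf x_j+\boldsymbol\xi/n.\tag{3.1}$$

Write $S=\mathbf x_k^T\mathbf x_j$ and $S_\pi=\mathbf x_k^T(\mathbf x_j)_\pi$. For $\vartheta\in\mathbb R$, define a distribution on permutations of $[n]$ by

$$Q_\vartheta(\pi)\propto\exp\Big\{\vartheta S_\pi-\frac{n^2}{2}\big\|\mathbf t-\mathbf U(\mathbf x_j)_\pi\big\|^2\Big\}.\tag{3.2}$$

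The noise level $1/n$ meets two requirements. It is much smaller than $n^{-1/2}$, which makes the effect of the nuisance coefficients negligible. It is also as large as the typical spacing of continuous order statistics, which hides the discreteness of the permutations.

### 3.2 Symmetric Confidence Intervals

For $\alpha\in(0,1)$, let

$$\mathcal C_{j|k}(\alpha)=\big\{\vartheta:\ Q_\vartheta(S_\pi\le S)>\alpha/4\ \text{ and }\ Q_\vartheta(S_\pi\ge S)>\alpha/4\big\}.\tag{3.3}$$

The first probability is nonincreasing in $\vartheta$ and the second is nondecreasing, so this set is an interval.

**Algorithm 1** Symmetric permutation interval for $\beta_{jk}$

1. Compute $\mathbf U$ from the nodes other than $j$ and $k$.
2. Compute $\mathcal C_{j|k}(\alpha)$ from (3.1)–(3.3).
3. Compute $\mathcal C_{k|j}(\alpha)$ in the same way, with $j$ and $k$ exchanged.
4. **Output** $\mathcal C_{jk}(\alpha)=\mathcal C_{j|k}(\alpha)\cap\mathcal C_{k|j}(\alpha)$.

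The intersection inherits the length of the better endpoint, so the user need not know which endpoint that is.

## 4 Theoretical Properties

We first bound the coverage error and the length of the intervals. We then show that the condition on the dimension cannot be improved.

### 4.1 Theoretical Results for the Confidence Intervals

**Assumption 4.1.** For a constant $M\ge1$, we have $|\beta_{jk}|\le M$. The fourth moments of $X_j$, $X_k$, $\eta_{j\setminus k}$ and $\eta_{k\setminus j}$ are at most $M$, and the variances of $X_j$ and $X_k$ are at least $1/M$.

This assumption concerns only $\beta_{jk}$ and four scalar variables. The graph may be complete, and the other nodes may be heavy-tailed or collinear.

**Theorem 4.2** (Coverage). Under Assumption 4.1, for every $d$ and $\alpha\in(0,1)$,

$$\mathbb P\{\beta_{jk}\notin\mathcal C_{j|k}(\alpha)\}\le\frac\alpha2\exp\Big\{Cn^{-1/8}\sqrt{\log(2/\alpha)}\Big\}+Mn^{-5/2},$$

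where $C$ depends only on $M$. In particular, $\mathcal C_{jk}(\alpha)$ has asymptotic coverage at least $1-\alpha$.

**Theorem 4.3** (Length). For $M\ge1$ and $\epsilon\in(0,1]$, there are constants $c,C>0$ with the following property. Suppose that Assumption 4.1 holds and that either

$$\text{(a)}\quad d/n\le\delta_j(M)-\epsilon\qquad\text{or}\qquad\text{(b)}\quad d\le cn/\log n.$$

Then, for all $\alpha\in(0,1)$ and $0<\Delta\le c$,

$$\mathbb P\big\{\mathcal C_{j|k}(\alpha)\not\subset(\beta_{jk}-\Delta,\beta_{jk}+\Delta)\big\}\le C\alpha^{-1/4}e^{-cn\Delta^2}+Mn^{-5/2}.$$

Case (a) is the main one. Case (b) shows that nodes without continuous mass miss the proportional regime by at most a logarithmic factor. Both theorems use only (2.1) and the linearity of $\eta_{j\setminus k}$. They remain true when $\boldsymbol Z$ has an arbitrary law and $\eta_{k\setminus j}$ is an arbitrary function of $\boldsymbol Z$.

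**Corollary 4.4** (Dense graph recovery). Fix $M$, $\epsilon$ and $\alpha$. Let $\mathcal E$ be any set of pairs, each of which satisfies the hypotheses of Theorem 4.3 in at least one of its two orders. With probability at least $1-\alpha-o(1)$, simultaneously for all $(j,k)\in\mathcal E$,

$$\beta_{jk}\in\mathcal C_{jk}(\alpha/d^2)\subset(\beta_{jk}-\Delta_n,\beta_{jk}+\Delta_n),\qquad\Delta_n=C\sqrt{\log(d/\alpha)/n}.$$

On this event, selecting the pairs in $\mathcal E$ whose interval excludes zero produces no false edge, and it finds every edge in $\mathcal E$ with $|\beta_{jk}|\ge\Delta_n$.

### 4.2 Theoretical Results for the Critical Dimension

We now consider the pair $(1,2)$ near a fixed reference law.

**Assumption 4.5.** The measures $\nu_1,\nu_2$ and the number $\theta_0$ are fixed. Each measure is the sum of an atomic and an absolutely continuous measure, and is not concentrated at one point. The integral $\iint e^{\theta yw+ay+bw}\nu_1(dy)\nu_2(dw)$ is finite for all $a,b\in\mathbb R$ and all $\theta$ near $\theta_0$.

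The integrability holds for all finite base measures with bounded support. It also holds for any combination of binary, standard Gaussian and zero-inflated standard Gaussian base measures when $|\theta_0|<1$.

Let $\mu_0$ be the probability measure proportional to $e^{\theta_0yw}\nu_1(dy)\nu_2(dw)$. Let $\delta_1^0,\delta_2^0$ be the continuous masses of its marginals, and fix $M_0$ larger than both of their fourth moments. For $\varrho>0$, let $\mathcal P_d(\varrho)$ be the class of models (1.1) that have base measures $\nu_1,\nu_2$ at the first two nodes and satisfy

$$|\beta_{12}-\theta_0|\le\varrho,\qquad \mathbb E\eta_{1\setminus2}^4,\ \mathbb E\eta_{2\setminus1}^4\le\varrho^4,\qquad\mathbb EX_1^4,\ \mathbb EX_2^4\le M_0.\tag{4.1}$$

The regression class $\mathcal R_d(\varrho)$ consists of all laws satisfying (2.1) and (4.1) in which $\eta_{1\setminus2}$ is linear in $\boldsymbol Z$ and $\eta_{2\setminus1}$ is any function of $\boldsymbol Z$. In this class only node 1 is required to follow a generalized linear model.

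For either class, define the minimax testing error

$$\mathrm{Err}_n(h)=\inf_\psi\Big\{\sup_{\beta_{12}=\theta_0}\mathbb E\psi+\sup_{|\beta_{12}-\theta_0|\ge h/\sqrt n}\mathbb E(1-\psi)\Big\}.$$

The suprema run over the class, and the infimum runs over all randomized tests.

**Theorem 4.6** (Critical dimension). Suppose that Assumption 4.5 holds and $d/n\to\gamma\in(0,\infty)$. Put

$$\delta^*=\max(\delta_1^0,\delta_2^0)\ \text{ for }\mathcal P_d(\varrho),\qquad\delta^*=\delta_1^0\ \text{ for }\mathcal R_d(\varrho).$$

(i) If $\gamma<\delta^*$ and $\varrho$ is sufficiently small, then $\limsup_n\mathrm{Err}_n(h)\le Ce^{-ch^2}$ for all $h>0$. This is attained by tests that do not depend on $\nu_1$ or $\nu_2$.

(ii) If $\gamma>\delta^*$, then $\lim_n\mathrm{Err}_n(h)=1$ for every $\varrho>0$ and every $h>0$.

Taking $\theta_0=0$ gives the threshold for testing the presence of an edge. Part (ii) also rules out uniformly root-$n$ consistent estimators above the threshold.

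**Remark 4.7.** Yang et al. (2018) use the identity $\beta_{jk}=\beta_{kj}$ to make p-values invariant to the order of the endpoints. Theorem 4.6 shows that it can do more. Let node 1 be binary and node 2 continuous. As a logistic regression coefficient, $\beta_{12}$ is not uniformly root-$n$ estimable for any $\gamma>0$. In the graphical model it admits root-$n$ intervals for every $\gamma<1$.

**Remark 4.9.** The lower bound is a worst case over the remaining nodes, and its proof uses strongly dependent nodes that encode many small groups. It does not conflict with the positive results for binary responses and Gaussian covariates cited in §1.1. It shows that such results need some assumption on the covariates.

## 5 Conclusion

In a dense semiparametric exponential family graphical model, the node types determine how many variables can be adjusted for, although the procedure does not need to know them. The critical ratio $d/n$ for an edge is the larger continuous mass of its endpoints.

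Our results are information-theoretic. The distribution (3.2) involves $n!$ permutations, and we claim neither a polynomial-time implementation nor optimal constants in the length. We do not settle the boundary case $\gamma=\delta^*$, or the range between $n/\log n$ and $o(n)$ for discrete endpoints. For base measures with a singular continuous part, Theorem 4.3 applies but we have no matching lower bound.

## A Proof of the Main Results

In §A.1 and §A.2 we write $Y=X_j$, $W=X_k$, $\theta=\beta_{jk}$, $\eta=\eta_{j\setminus k}$ and $\zeta=\eta_{k\setminus j}$. The sample vectors are $\mathbf y,\mathbf w,\boldsymbol\eta$, and $\mathbf Z$ denotes the data on the other nodes. Let $\mathcal F=\sigma(\mathbf Z,\mathbf w,O(\mathbf y),\mathbf t)$.

### A.1 Proof of Theorem 4.2

Let $Q_\vartheta^\circ$ and $\mathcal C^\circ$ be obtained from (3.2) and (3.3) by replacing $\mathbf t$ with $\mathbf t+n^{-2}\mathbf U\boldsymbol\eta$. Since $\mathbf U^T\mathbf U\boldsymbol\eta=\boldsymbol\eta$, expanding the square gives

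$$Q^\circ_\vartheta(\pi)\propto\exp\Big\{(\vartheta\mathbf w+\boldsymbol\eta)^T\mathbf y_\pi-\frac{n^2}2\|\mathbf t-\mathbf U\mathbf y_\pi\|^2\Big\}.$$

At $\vartheta=\theta$, this is proportional to the density of $(\mathbf y,\mathbf t)$ given $(\mathbf Z,\mathbf w)$, evaluated at $(\mathbf y_\pi,\mathbf t)$. The dominating measure $\nu_j^{\otimes n}$ is permutation invariant. Hence the law of $S_\pi$ under $Q_\theta^\circ$ is exactly $\mathcal L(S\mid\mathcal F)$. The two tail probabilities defining $\mathcal C^\circ$ are therefore valid p-values at $\theta$, and

$$\mathbb P(\theta\notin\mathcal C^\circ\mid\mathbf Z)\le\alpha/2.$$

Passing from $\mathcal C_{j|k}$ to $\mathcal C^\circ$ shifts $\boldsymbol\xi$ by a $\mathbf Z$-measurable vector of norm $s=\|\boldsymbol\eta\|/n$. The corresponding Gaussian likelihood ratio has $(1+u)$-th moment $e^{u(1+u)s^2/2}$. Let $A$ be an event concerning $\mathcal C_{j|k}$, and let $A^\circ$ be the same event for $\mathcal C^\circ$. Hölder's inequality gives, for every $u>0$,

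$$\mathbb P(A\mid\mathbf Z)\le\mathbb P(A^\circ\mid\mathbf Z)^{u/(1+u)}e^{us^2/2}.\tag{A.1}$$

We have $\mathbb E\|\boldsymbol\eta\|^2\le n\sqrt M$ and $\mathrm{Var}(\|\boldsymbol\eta\|^2)\le nM$. Chebyshev's inequality with deviation $n^{7/4}$ yields

$$\mathbb P(s>s_n)\le Mn^{-5/2},\qquad s_n^2:=(1+\sqrt M)n^{-1/4}.\tag{A.2}$$

Take $A=\{\theta\notin\mathcal C_{j|k}\}$. On $\{s\le s_n\}$, the right side of (A.1) is at most $(\alpha/2)\exp\{\log(2/\alpha)/u+us_n^2/2\}$. The choice $u=\sqrt{2\log(2/\alpha)}/s_n$ proves the theorem. □

### A.2 Proofs of Theorem 4.3 and Corollary 4.4

The main ingredient is the following lower bound on the conditional Fisher information for bounded data.

**Lemma A.1.** For every $K\ge1$ there are $c_1,C_1>0$ with the following property. Let $n/K\le m\le n$, and let $\lambda_1,\lambda_2$ be probability measures on $[-K,K]$ with $\mathrm{Var}(\lambda_2)\ge1/K$. Let $(y_i,w_i)$, $i\in[m]$, be independent pairs whose densities with respect to $\lambda_1\otimes\lambda_2$ lie in $[1/K,K]$. Let $\mathbf t=\mathbf U\mathbf y+\boldsymbol\xi/n$, where $\mathbf U\in\mathbb R^{r\times m}$ is fixed, $\|\mathbf U\|\le1$, and $\boldsymbol\xi$ is an independent standard Gaussian vector. Suppose that either

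- (a′) $\lambda_1$ has a Lebesgue density bounded by $K$, and $m\ge r+n/K$; or
- (b′) $\mathrm{Var}(\lambda_1)\ge1/K$ and $r\le c_1n/\log n$.

Then

$$\mathbb P\big\{\mathrm{Var}\big(\mathbf w^T\mathbf y\mid\mathbf w,O(\mathbf y),\mathbf t\big)\le c_1n\big\}\le C_1e^{-c_1n}.$$

*Proof.* See §B.1. □

*Proof of Theorem 4.3.* We proceed in three steps.

**Step (i): Reduction to an affinity.** For a $\sigma$-field $\mathcal H\supset\mathcal F$, define

$$\mathcal A_{\mathcal H}(\Delta)=\frac{\mathbb E(e^{\Delta S/2}\mid\mathcal H)}{\mathbb E(e^{\Delta S}\mid\mathcal H)^{1/2}}\in(0,1].$$

These conditional expectations are finite because $S$ takes finitely many values given $\mathcal F$. The Cauchy–Schwarz inequality gives

$$\mathbb E(e^{\Delta S/2}\mid\mathcal F)=\mathbb E\big[\mathcal A_{\mathcal H}\,\mathbb E(e^{\Delta S}\mid\mathcal H)^{1/2}\,\big|\,\mathcal F\big]\le\mathbb E(\mathcal A_{\mathcal H}^2\mid\mathcal F)^{1/2}\,\mathbb E(e^{\Delta S}\mid\mathcal F)^{1/2}.$$

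Thus $\mathbb E\mathcal A_{\mathcal F}\le(\mathbb E\mathcal A_{\mathcal H}^2)^{1/2}$.

If $\mathcal C^\circ$ contains a point that is at least $\theta+\Delta$, then by monotonicity

$$\alpha/4<Q^\circ_{\theta+\Delta}(S_\pi\le S)\le e^{\Delta S}/\mathbb E(e^{\Delta S}\mid\mathcal F).$$

We apply Markov's inequality to the square root of the last ratio, and argue in the same way at $\theta-\Delta$. This gives

$$\mathbb P\{\mathcal C^\circ\not\subset(\theta-\Delta,\theta+\Delta)\}\le2\alpha^{-1/2}\sum_\pm\big\{\mathbb E\mathcal A_{\mathcal H}^2(\pm\Delta)\big\}^{1/2}.\tag{A.3}$$

**Step (ii): Truncation.** Let $B=\{\max(|Y|,|W|,|\eta|,|\zeta|)\le b\}$. By the fourth moment bounds, we can choose $b=b(M,\epsilon)$ so that $\mathbb P(B)\ge1-\epsilon/4$ and both $\mathrm{Var}(Y\mid B)$ and $\mathrm{Var}(W\mid B)$ are at least $1/(2M)$.

Let $\lambda_1^0$ and $\lambda_2$ be the normalized restrictions of $\nu_j$ and $\nu_k$ to $[-b,b]$. By (2.1), the density of $(Y,W)$ given $\boldsymbol Z$ and $B$, with respect to $\lambda_1^0\otimes\lambda_2$, lies between $e^{-2(M+2)b^2}$ and $e^{2(M+2)b^2}$. Hence $\lambda_1^0$ and $\lambda_2$ are within constant factors of $\mathcal L(Y\mid B)$ and $\mathcal L(W\mid B)$. In particular, their variances are at least $c$, and $\lambda_1^0\le C\mathcal L(Y)$.

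In case (b), put $D=\mathbb R$. In case (a), let $D$ be $\{p_j\le4M/\epsilon\}$ with a Lebesgue null set carrying the singular part of $\mathcal L(Y)$ removed. Since $\{p_j>4M/\epsilon\}$ has Lebesgue measure at most $\epsilon/(4M)$,

$$\mathbb P(B,\ Y\in D)\ge\delta_j(M)-\epsilon/2\ge d/n+\epsilon/2.$$

Set $\lambda_1=\lambda_1^0(\cdot\mid D)$. In case (a) we have $\lambda_1^0(D)\ge c$, so $\lambda_1$ has a Lebesgue density bounded by $C$.

Let $I$ be the set of observations for which $B\cap\{Y\in D\}$ occurs, and let $m=|I|$. By Hoeffding's inequality, outside an event of probability $e^{-cn}$ we have $m\ge d+\epsilon n/4$ in case (a) and $m\ge n/2$ in case (b). Define

$$\mathcal B=\sigma\big(\mathbf Z,I,(y_i,w_i)_{i\notin I}\big),\qquad\mathcal H=\mathcal B\vee\sigma\big(\mathbf w_I,O(\mathbf y_I),\mathbf t\big)\supset\mathcal F.$$

Given $\mathcal B$, observing $\mathbf t$ is equivalent to observing $\mathbf U_I\mathbf y_I+\boldsymbol\xi/n$, where $\mathbf U_I$ consists of the columns indexed by $I$. Also, $S$ differs from $S_I=\mathbf w_I^T\mathbf y_I$ by a constant, which cancels in $\mathcal A_{\mathcal H}$. When $m$ satisfies the bound above, the pairs indexed by $I$ meet the distributional hypotheses of Lemma A.1 with some $K=K(M,\epsilon)$.

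**Step (iii): Integration of the information.** We work conditionally on such a realization of $\mathcal B$. For $|u|\le1$, let $\mathbb P_u$ be the law tilted by $e^{uS_I}$, and put $\kappa(u)=\log\mathbb E(e^{uS_I}\mid\mathcal H)$. Then $\kappa''(u)$ is the variance of $S_I$ given $\mathcal H$ under $\mathbb P_u$.

Lemma A.1 applies to $\mathbb P_u$ with $K$ replaced by $Ke^{2K^2}$. In case (b), we take the constant in the theorem to be at most the resulting $c_1$. Since $d\mathbb P_0/d\mathbb P_u\le e^{2K^2n|u|}$,

$$\mathbb P_0\{\kappa''(u)\le c_1n\}\le C_1e^{-c_1n/2}\qquad\text{for }|u|\le\min\{1,c_1/(4K^2)\}.$$

For $\Delta>0$ in this range,

$$\log\mathcal A_{\mathcal H}^2(\Delta)=2\kappa(\Delta/2)-\kappa(\Delta)=-\int_0^\Delta\min(u,\Delta-u)\,\kappa''(u)\,du.$$

The weight $\min(u,\Delta-u)$ has total mass $\Delta^2/4$. By Fubini's theorem and Markov's inequality, the set $\{u:\kappa''(u)\le c_1n\}$ carries more than half of this mass with probability at most $2C_1e^{-c_1n/2}$. Otherwise $\mathcal A^2_{\mathcal H}(\Delta)\le e^{-c_1n\Delta^2/8}$. The same argument applies to $-\Delta$.

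Averaging over $\mathcal B$ gives $\mathbb E\mathcal A_{\mathcal H}^2(\pm\Delta)\le Ce^{-cn\Delta^2}$. The theorem follows from (A.3), (A.2), and (A.1) with $u=1$. □

*Proof of Corollary 4.4.* The hypotheses imply $d\le n$, and there are fewer than $d^2/2$ pairs. By Theorem 4.2, some interval fails to cover with probability at most

$$\frac\alpha2\exp\Big\{Cn^{-1/8}\sqrt{\log(2n^2/\alpha)}\Big\}+Mn^{-1/2}=\frac\alpha2+o(1).$$

By Theorem 4.3, some inclusion fails with probability at most $Cd^{5/2}\alpha^{-1/4}e^{-cn\Delta_n^2}+Mn^{-1/2}$. This is at most $\alpha/2+o(1)$ if the constant in $\Delta_n$ is large enough. □

### A.3 Proof of Theorem 4.6

**Part (i).** The conditional law (2.1) is continuous in total variation at $(\beta_{12},\eta_{1\setminus2},\eta_{2\setminus1})=(\theta_0,0,0)$. By (4.1) and Markov's inequality, $\mathcal L(X_1,X_2)\to\mu_0$ in total variation as $\varrho\to0$, uniformly over both classes and all $d$. Hence each $\delta_j(M)$ converges uniformly. So do the variances of $X_1$ and $X_2$, by the fourth moment bound.

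We may therefore fix $M$, $\epsilon$ and $\varrho$ so that Assumption 4.1 and condition (a) hold throughout the class for large $n$, at an endpoint attaining $\delta^*$. For $\mathcal P_d$, reject when $\theta_0\notin\mathcal C_{12}(\alpha)$. For $\mathcal R_d$, reject when $\theta_0\notin\mathcal C_{1|2}(\alpha)$. By Theorems 4.2 and 4.3,

$$\limsup_n\mathrm{Err}_n(h)\le\alpha+C\alpha^{-1/4}e^{-ch^2}.$$

Taking $\alpha=e^{-ch^2}$ proves the claim.

**Part (ii).** We build the sample from many independent blocks, each of which carries almost no information about $\beta_{12}$. Fix $\delta^*<\gamma_1<\gamma_2<\gamma$.

A block is specified by integers $p,q$ and vectors $\mathbf z_1,\ldots,\mathbf z_q\in\mathbb R^p$. Put $\mathbf z'_i=\mathbf z_i$ for the class $\mathcal P_d$. For the class $\mathcal R_d$, let $\mathbf z'_i$ be the $i$-th standard basis vector of $\mathbb R^q$. For $\tau$ near zero and $\boldsymbol\phi=(\mathbf u,\mathbf a,\mathbf b)$, let $\mathsf N_{\tau,\boldsymbol\phi}$ be the law of the Poisson process of points $(i,y,w)\in[q]\times\mathbb R^2$ with intensity

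$$\frac{p}{\gamma_1q}\exp\big\{\tau yw+u_i+(\mathbf a^T\mathbf z_i)y+(\mathbf b^T\mathbf z'_i)w\big\}\,\mu_0(dy,dw).\tag{A.4}$$

**Lemma A.2.** For every $\varepsilon>0$ there are $p\ge\gamma_2$, $q$, and distinct nonzero $\mathbf z_1,\ldots,\mathbf z_q$ with the following property. Let $\Pi$ be the uniform law of $\boldsymbol\phi$ on any sufficiently small open ball around $\mathbf 0$. Then there is a bounded function $g$ with $\int g\,d\Pi=0$ such that the mixtures

$$\bar{\mathsf N}_\tau=\int\mathsf N_{\tau,\boldsymbol\phi}\,\{1+\tau g(\boldsymbol\phi)\}\,\Pi(d\boldsymbol\phi)$$

satisfy $\limsup_{\tau\to0}\tau^{-2}\chi^2(\bar{\mathsf N}_\tau\|\bar{\mathsf N}_0)\le\varepsilon$.

*Proof.* See §C.1. □

The next lemma shows that one extra node with a free base measure lets the graphical model imitate any finite design.

**Lemma A.3.** For every finite set $\mathcal Z\subset\mathbb R^{d'}$ there is $\mathbf v\in\mathbb R^{d'}$ with the following property. Consider a law under which $\boldsymbol Z=(\boldsymbol Z',\mathbf v^T\boldsymbol Z')$ with $\boldsymbol Z'\in\mathcal Z$. Suppose that (2.1) holds, with $\beta_{12}$ near $\theta_0$ and with $\eta_{1\setminus2},\eta_{2\setminus1}$ linear in $\boldsymbol Z'$. Then this law is a total variation limit of models (1.1) with the same $\nu_1,\nu_2,\beta_{12}$, along which the four moments in (4.1) converge.

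*Proof.* See §C.2. □

Fix $\varepsilon>0$ and take the block of Lemma A.2. By continuity, we can choose the ball so small that the following hold for all $\boldsymbol\phi$ in it and all small $\tau$:

- $|\mathbf a^T\mathbf z_i|$ and $|\mathbf b^T\mathbf z_i'|$ are at most $\varrho/2$ for every $i$;
- for every $i$, the normalized measure (A.4) has fourth moments less than $M_0$;
- the total intensity is at least $p/\sqrt{\gamma_1\gamma_2}$.

Let $G=\lfloor\gamma_2n/p\rfloor$. Then $G\le n$, and $Gp+3\le d$ for large $n$. Draw $\boldsymbol\phi_1,\ldots,\boldsymbol\phi_G$ independently from $(1+\tau g)\Pi$, and draw block $l$ from $\mathsf N_{\tau,\boldsymbol\phi_l}$. Map each point $(i,y,w)$ of block $l$ to

$$\big(y,\ w,\ \mathbf e_l\otimes\mathbf z_i,\ \mathbf v^T(\mathbf e_l\otimes\mathbf z_i),\ 0,\ldots,0\big)\in\mathbb R^d.$$

Here $\mathbf e_l$ is the $l$-th standard basis vector of $\mathbb R^G$, and $\mathbf v$ is given by Lemma A.3 for the set of all $\mathbf e_l\otimes\mathbf z_i$. Pool these vectors and put them in random order.

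Given $\Phi=(\boldsymbol\phi_1,\ldots,\boldsymbol\phi_G)$, we obtain a Poisson number of independent draws from a law $P_{\tau,\Phi}$. This law satisfies (2.1) with

$$\beta_{12}=\theta_0+\tau,\qquad\eta_{1\setminus2}=\mathbf a_l^T\mathbf z_i,\qquad\eta_{2\setminus1}=\mathbf b_l^T\mathbf z'_i.$$

In the regression case it belongs to $\mathcal R_d(\varrho)$. In the graphical case both fields are linear in $\mathbf e_l\otimes\mathbf z_i$ and the moment inequalities are strict. By Lemma A.3 the law is then a total variation limit of members of $\mathcal P_d(\varrho)$ with the same $\beta_{12}$. In both cases, the error of a test under $P_{\tau,\Phi}^{\otimes n}$ is at most its worst error over the members of the class with this value of $\beta_{12}$.

Let $\mathsf M_\tau$ be the average of $P_{\tau,\Phi}^{\otimes n}$ over $\Phi$. Given $\Phi$, the expected number of pooled points is at least $\{\sqrt{\gamma_2/\gamma_1}-o(1)\}n$. Hence there are at least $n$ points with probability tending to one, uniformly in $\Phi$. Keeping the first $n$ points is a Markov kernel that does not depend on $\tau$. For $\tau=h/\sqrt n$ we obtain

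$$1-\mathrm{Err}_n(h)\le\mathrm{TV}(\mathsf M_\tau,\mathsf M_0)\le\mathrm{TV}\big(\bar{\mathsf N}_\tau^{\otimes G},\bar{\mathsf N}_0^{\otimes G}\big)+o(1)\le\big(e^{\varepsilon h^2}-1\big)^{1/2}+o(1).$$

The last step uses $\mathrm{TV}^2\le\chi^2$, the multiplicativity of $1+\chi^2$, and $G\le n$. Since $\varepsilon$ is arbitrary, the proof is complete. □

## B Proof of the Auxiliary Results for the Confidence Intervals

In this appendix the constants depend only on $K$. By enlarging them, we may assume that $n$ is large.

### B.1 Proof of Lemma A.1

We first separate out a part of $\mathbf w$ that is independent of $\mathbf y$, using the splitting device of Nummelin (1978). The density of $w_i$ given $y_i$ with respect to $\lambda_2$ lies in $[K^{-2},K^2]$. With $a=1/(2K^2)$, we can therefore write

$$\mathcal L(w_i\mid y_i)=a\lambda_2+(1-a)\mathcal L(R_i\mid y_i),$$

where the pairs $(y_i,R_i)$ are independent and have densities in $[1/(2K^3),2K^3]$ with respect to $\lambda_1\otimes\lambda_2$.

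Generate $(\mathbf y,\mathbf R)$ first. Then, independently for each $i$, let $w_i$ be a fresh draw from $\lambda_2$ with probability $a$, and let $w_i=R_i$ otherwise. Put

$$\mathcal G=\sigma(\mathbf R,O(\mathbf y),\mathbf t),\qquad\boldsymbol\Sigma=\mathrm{Cov}(\mathbf y\mid\mathcal G).$$

Given $\mathcal G$, the vector $\mathbf w$ is independent of $\mathbf y$ and has independent coordinates of variance at least $a/K$. In particular,

$$\mathrm{Var}(\mathbf w^T\mathbf y\mid\mathcal G,\mathbf w)=\mathbf w^T\boldsymbol\Sigma\mathbf w.\tag{B.1}$$

The next lemma says that $\mathcal G$ cannot confine $\mathbf y$ near a subspace of small dimension.

**Lemma B.1.** There are constants $c_2\in(0,1/K)$ and $\rho>0$ with the following property. If $F$ is an affine subspace of dimension $\ell=\lfloor c_2n\rfloor$ that depends measurably on $(\mathbf R,O(\mathbf y),\mathbf t)$, then

$$\mathbb P\{\mathrm{dist}(\mathbf y,F)\le\rho\sqrt n\}\le Ce^{-cn}.$$

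*Proof.* See §B.2. □

Let $\mathbf P$ be the projection onto the span of the $\ell$ leading eigenvectors of $\boldsymbol\Sigma$, and let $\sigma_\ell$ be the $\ell$-th largest eigenvalue. Take $F=\mathbb E(\mathbf y\mid\mathcal G)+\mathrm{range}(\mathbf P)$.

On the event $\{\sigma_\ell\le\rho^2/2\}$, we have $\mathbb E\{\mathrm{dist}(\mathbf y,F)^2\mid\mathcal G\}\le n\rho^2/2$. The distance is then at most $\rho\sqrt n$ with conditional probability at least $1/2$. Lemma B.1 therefore gives

$$\mathbb P(\sigma_\ell\le\rho^2/2)\le2Ce^{-cn}.$$

By Lemma D.1, applied conditionally on $\mathcal G$, we have $\|\mathbf P\mathbf w\|^2\ge a\ell/(4K)$ except with probability $Ce^{-cn}$. Since $\mathbf w^T\boldsymbol\Sigma\mathbf w\ge\sigma_\ell\|\mathbf P\mathbf w\|^2$, there is $c_3>0$ such that $\mathbb P(\mathbf w^T\boldsymbol\Sigma\mathbf w<c_3n)\le Ce^{-cn}$.

Finally, (B.1) and the law of total variance give

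$$\mathrm{Var}\big(\mathbf w^T\mathbf y\mid\mathbf w,O(\mathbf y),\mathbf t\big)\ge c_3n\,\mathbb P\big(\mathbf w^T\boldsymbol\Sigma\mathbf w\ge c_3n\mid\mathbf w,O(\mathbf y),\mathbf t\big).$$

By Markov's inequality, the right side is at least $c_3n/2$ except with probability $2Ce^{-cn}$. □

### B.2 Proof of Lemma B.1

**Case (a′).** Take $c_2=1/(2K)$, so that $m-r\ge2\ell$. For $\rho\le1/2$ and $n\ge2K/\rho$, we will prove

$$\mathbb P\{\mathrm{dist}(\mathbf y,F)\le\rho\sqrt n\}\le C^n\rho^\ell,\tag{B.2}$$

where $C$ does not depend on $\rho$. A sufficiently small $\rho$ then gives the lemma. We may thus lose a factor $C^n$ in each of the following steps.

**Step (i): Reduction to uniform data.** The law of $(\mathbf y,\mathbf R)$ is at most $C^n$ times the product of the uniform law on $[-K,K]^m$ and $\lambda_2^{\otimes m}$. We may therefore assume that $\mathbf y$ is uniform and that $\mathbf R$ is fixed.

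**Step (ii): Removal of the order statistics.** Divide $[-K,K]$ into $n$ equal bins. Obtain $\mathbf y^*$ by redrawing each coordinate of $\mathbf y$ uniformly within its bin. Then $\mathbf y^*$ is uniform on the cube, and

$$\|\mathbf y-\mathbf y^*\|\le2K/\sqrt n\le\rho\sqrt n.$$

Let $\mathbf t^*=\mathbf U\mathbf y^*+\sqrt2\,\boldsymbol\xi/n$. By Lemma D.2 with $\sigma=\tau=1/n$, the law of $\mathbf t$ given $(\mathbf y,\mathbf y^*)$ is at most $2^{r/2}e^{2K^2n}$ times that of $\mathbf t^*$. It suffices to bound the probability that

$$\mathrm{dist}\big(\mathbf y^*,F(O(\mathbf y),\mathbf t^*)\big)\le2\rho\sqrt n.$$

Given $\mathbf y^*$, the coordinates of $\mathbf y$ are independent and uniform in their bins. Hence $\mathcal L(O(\mathbf y)\mid\mathbf y^*)$ depends only on the vector of bin counts, which has at most $\binom{m+n-1}{m}\le4^n$ values. We bound this conditional law by the sum of all of its possible values. The sum does not depend on $\mathbf y^*$ and has mass at most $4^n$. At this cost we may fix $O(\mathbf y)$ and $\boldsymbol\xi$, so that $F$ becomes a function of $\mathbf U\mathbf y^*$ alone.

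**Step (iii): A volume bound.** A ball of radius $b\sqrt n$ in any dimension $k$ has volume at most $b^ke^{\pi n}$. This follows from $\int e^{-\pi\|\mathbf x\|^2}d\mathbf x=1$.

Let $\mathcal V$ be the row space of $\mathbf U$, of dimension $r'\le r$. Write $\mathbf y^*=\mathbf y'+\mathbf y''$ with $\mathbf y'\in\mathcal V$ and $\mathbf y''\in\mathcal V^\perp$. The vector $\mathbf y'$ lies in a ball of radius $K\sqrt n$ and determines $F$.

Fix $\mathbf y'$. Project $F$ onto $\mathcal V^\perp$, and enlarge the image to an affine subspace of $\mathcal V^\perp$ of dimension $\ell$. The $\ell$ coordinates of $\mathbf y''$ parallel to this subspace lie in a ball of radius $K\sqrt n$. On the event in question, the remaining $m-r'-\ell\ge\ell$ coordinates lie in a ball of radius $2\rho\sqrt n$.

By Fubini's theorem, the event has volume at most $e^{3\pi n}K^{r'+\ell}(2\rho)^\ell$. Dividing by $(2K)^m$ proves (B.2).

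**Case (b′).** Let $\mathcal K$ be generated by $\mathbf R$, the unordered pairs $\{y_{2i-1},y_{2i}\}$ for $i\le m/2$, and $y_m$ if $m$ is odd. Then $O(\mathbf y)$ is $\mathcal K$-measurable.

Put $D_i=(y_{2i-1}-y_{2i})/\sqrt2$. Given $\mathcal K$, the $D_i$ are independent. By the density bounds, both signs of a nonzero $D_i$ have conditional probability at least $c$, so $\mathrm{Var}(D_i\mid\mathcal K)\ge cD_i^2$. Also $D_i^2\le2K^2$ and $\mathbb ED_i^2\ge K^{-2}$. By Hoeffding's inequality,

$$\sum_i\mathrm{Var}(D_i\mid\mathcal K)\ge c_4n\tag{B.3}$$

except with probability $e^{-cn}$, for some $c_4\in(0,1)$. Take $c_2=c_4/(4K^2)$.

Suppose first that $F$ is fixed given $\mathcal K$. The map $\mathbf y\mapsto\mathbf D$ is a linear contraction. Hence $\mathrm{dist}(\mathbf y,F)\ge\|\mathbf P'(\mathbf D-\mathbf x)\|$ for some vector $\mathbf x$ and some orthogonal projection $\mathbf P'$ of corank at most $\ell$. On the event (B.3),

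$$\sum_iP'_{ii}\mathrm{Var}(D_i\mid\mathcal K)\ge c_4n-2K^2\ell\ge c_4n/2.$$

With $\rho^2=c_4/8$, Lemma D.1 bounds the conditional probability of $\{\mathrm{dist}(\mathbf y,F)\le\rho\sqrt n\}$ by $Ce^{-cn}$.

It remains to allow $F$ to depend on $\mathbf t$. By Lemma D.2 with $\sigma=1/n$ and $\tau^2=n$, the law of $\mathbf t$ given $(\mathbf y,\mathbf R)$ is at most $(1+n^3)^{r/2}e^{K^2/2}$ times a fixed Gaussian law. The required probability is therefore at most

$$e^{-cn}+C(1+n^3)^{r/2}e^{-cn}.$$

This is exponentially small when $r\le c_1n/\log n$ and $c_1$ is small enough. □

## C Proof of the Auxiliary Results for the Lower Bound

### C.1 Proof of Lemma A.2

For a configuration of points $(i,y,w)$, let $N_i$ be the number of points with label $i$. Summing over the points, define

$$S=\sum yw,\qquad\mathbf V=\Big((N_i)_{i\in[q]},\ \sum y\,\mathbf z_i,\ \sum w\,\mathbf z'_i\Big).$$

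The likelihood ratio of the Poisson processes is

$$\frac{d\mathsf N_{\tau,\boldsymbol\phi}}{d\mathsf N_{0,\mathbf 0}}=\exp\{\tau S+\boldsymbol\phi^T\mathbf V-\Psi(\tau,\boldsymbol\phi)\},\tag{C.1}$$

where $\Psi$ is the difference of the total intensities. By Assumption 4.5, $\Psi$ is finite and smooth near the origin.

**Step (i): The nuisance statistic nearly determines the block.** Put $q=\lceil e^p\rceil$. Under $\mathsf N_{0,\mathbf 0}$, the number of points is Poisson with mean $p/\gamma_1$, the labels are uniform, and the pairs $(y,w)$ have law $\mu_0$.

Call a configuration *regular* if its labels are distinct and fewer than $p$ of its $y$-values lie outside the atoms of $\nu_1$. For the class $\mathcal P_d$, we also require the same of the $w$-values and $\nu_2$. The expected number of pairs with equal labels is $p^2/(2\gamma_1^2q)$. Each relevant count of non-atomic values is Poisson with mean at most $p\delta^*/\gamma_1$, and $\delta^*/\gamma_1<1$. Hence a configuration is irregular with probability at most $Ce^{-cp}$.

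Draw the $\mathbf z_i$ independently from $N(\mathbf 0,\mathbf I_p)$. Fix a regular configuration, with label set $J$ and values $\mathbf y\in\mathbb R^J$. Any regular configuration with the same $\mathbf V$ has the same labels. Its values $\mathbf y'$ lie in one of countably many affine subspaces $F$ of dimension at most $p-1$, obtained by choosing the non-atomic positions and the atoms at the other positions.

For each such $F$, the linear span of $F-\mathbf y$ has dimension at most $p$. The Gaussian matrix $(\mathbf z_i)_{i\in J}$ is almost surely injective on this span. Thus, almost surely, equality of $\mathbf V$ forces $\mathbf y'=\mathbf y$. The same argument gives $\mathbf w'=\mathbf w$ for $\mathcal P_d$. For $\mathcal R_d$, the $w$-values are themselves coordinates of $\mathbf V$.

The law $\mathsf N_{0,\mathbf 0}$ does not depend on the $\mathbf z_i$. By Fubini's theorem, we can fix distinct nonzero $\mathbf z_i$ such that almost every regular configuration is the only regular one with its value of $\mathbf V$.

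Take two configurations that are conditionally independent given $\mathbf V$, with statistics $S$ and $S'$. Almost surely $S=S'$ when both are regular. Since $\mathbb ES^4\le Cp^4$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\mathrm{Var}(S\mid\mathbf V)=\tfrac12\mathbb E(S-S')^2\le Cp^2e^{-cp/2}.$$

We fix $p\ge\gamma_2$ so large that this is at most $\varepsilon/4$.

**Step (ii): Choice of the prior perturbation.** Let $\bar{\mathbb E}$ denote expectation when $\boldsymbol\phi\sim\Pi$ and the block has law $\mathsf N_{0,\boldsymbol\phi}$. By (C.1), the function $s(\mathbf V)=\mathbb E(S\mid\mathbf V)$ does not depend on $\boldsymbol\phi$, and the posterior law of $\boldsymbol\phi$ depends only on $\mathbf V$. At $\tau=0$, the ratio (C.1) tends to one in $L^2$ as $\boldsymbol\phi\to\mathbf 0$. Since $S$ has a finite fourth moment, every sufficiently small ball satisfies

$$\bar{\mathbb E}\{S-s(\mathbf V)\}^2\le\varepsilon/2.$$

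We claim that the functions $\bar{\mathbb E}\{g_0(\boldsymbol\phi)\mid\mathbf V\}$, with $g_0$ bounded, are dense among the square integrable functions of $\mathbf V$. Suppose that $f(\mathbf V)$ is orthogonal to all of them. Then $\int f(\mathbf V)e^{\boldsymbol\phi^T\mathbf V}d\mathsf N_{0,\mathbf 0}$ converges absolutely and vanishes for almost every $\boldsymbol\phi$ in the ball. By convexity and continuity, this holds throughout the ball. Uniqueness of Laplace transforms gives $f(\mathbf V)=0$ almost surely, which proves the claim.

Choose a bounded $g_0$ such that

$$\bar{\mathbb E}\big[s(\mathbf V)-\bar{\mathbb E}(g_0\mid\mathbf V)\big]^2\le\varepsilon/2.$$

By adding a constant, which can only reduce this error, we arrange that $\int g_0\,d\Pi=\bar{\mathbb E}S$. Put $g=\partial_\tau\Psi(0,\cdot)-g_0$. This function is bounded. It has mean zero because $\partial_\tau\Psi(0,\boldsymbol\phi)$ is the mean of $S$ under $\mathsf N_{0,\boldsymbol\phi}$.

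**Step (iii): The score of the mixture.** By (C.1),

$$\frac{d\bar{\mathsf N}_\tau}{d\bar{\mathsf N}_0}=e^{\tau S}\,\bar{\mathbb E}\Big[(1+\tau g)\,e^{\Psi(0,\boldsymbol\phi)-\Psi(\tau,\boldsymbol\phi)}\,\Big|\,\mathbf V\Big].$$

Its derivative at $\tau=0$ is $S-\bar{\mathbb E}(g_0\mid\mathbf V)$. For $|\tau|\le\tau_0$, the difference quotients are bounded by $C(1+|S|)e^{\tau_0|S|}$, which is square integrable when $\tau_0$ is small. Dominated convergence and orthogonality give

$$\lim_{\tau\to0}\frac{\chi^2(\bar{\mathsf N}_\tau\|\bar{\mathsf N}_0)}{\tau^2}=\bar{\mathbb E}\{S-s(\mathbf V)\}^2+\bar{\mathbb E}\big[s(\mathbf V)-\bar{\mathbb E}(g_0\mid\mathbf V)\big]^2\le\varepsilon.\qquad\square$$

### C.2 Proof of Lemma A.3

Choose a finite set $D\subset\mathbb R$ with $\mathcal Z\subset D^{d'}$, and choose $\mathbf v$ so that $\mathbf z\mapsto\mathbf v^T\mathbf z$ is injective on $D^{d'}$. Write the two fields as $\mathbf a^T\mathbf z$ and $\mathbf b^T\mathbf z$. Let $H(\mathbf z)$ be the normalizing constant in (2.1), which is finite for every $\mathbf z$ by Assumption 4.5. Define

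$$\omega=\sum_{\mathbf z\in\mathcal Z}\frac{\mathbb P(\boldsymbol Z'=\mathbf z)}{H(\mathbf z)}\cdot(\text{unit mass at }\mathbf v^T\mathbf z).$$

For $L>0$, consider the law of $(y,w,\mathbf z,x)$ proportional to

$$\exp\big\{\beta_{12}yw+y\,\mathbf a^T\mathbf z+w\,\mathbf b^T\mathbf z-L(x-\mathbf v^T\mathbf z)^2\big\}\,\nu_1(dy)\,\nu_2(dw)\,\#(d\mathbf z)\,\omega(dx),$$

where $\#$ is counting measure on $D^{d'}$. Expand the square and absorb the terms in $x^2$ and $z_l^2$ into the base measures. The law then has the form (1.1).

The conditional law of $(y,w)$ given $(\mathbf z,x)$ does not depend on $L$, and $(\mathbf z,x)$ takes finitely many values. As $L\to\infty$, its law concentrates on $\{x=\mathbf v^T\mathbf z\}$. By injectivity and the definition of $\omega$, the limit is the law of $(\boldsymbol Z',\mathbf v^T\boldsymbol Z')$. Convergence in total variation and convergence of the four moments follow. □

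## D Proof of Technical Lemmas

The first lemma is a standard distance estimate; compare Tao and Vu (2010).

**Lemma D.1.** Let $\mathbf u$ have independent coordinates in $[-b,b]$. Let $\mathbf P$ be an orthogonal projection with $\sum_iP_{ii}\mathrm{Var}(u_i)\ge v$. Then, for every fixed $\mathbf x$,

$$\mathbb P\{\|\mathbf P(\mathbf u-\mathbf x)\|^2\le v/4\}\le\exp\{4-v/(256b^2)\}.$$

*Proof.* We use the following inequality of Talagrand (1996). If $f$ is convex and 1-Lipschitz and $\mu$ is a median of $f(\mathbf u)$, then $\mathbb P\{|f(\mathbf u)-\mu|\ge t\}\le4e^{-t^2/(16b^2)}$ for all $t>0$.

Take $f(\mathbf u)=\|\mathbf P(\mathbf u-\mathbf x)\|$. Then $\mathbb Ef^2\ge v$ and $\mathbb E(f-\mu)^2\le64b^2$, so $\mu\ge\sqrt v-8b$. If $\sqrt v\ge32b$, the claim follows by taking $t=\sqrt v/4$. Otherwise the stated bound exceeds one. □

**Lemma D.2.** For $\mathbf e\in\mathbb R^r$ and $\sigma,\tau>0$,

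$$N(\mathbf e,\sigma^2\mathbf I_r)\le(1+\tau^2/\sigma^2)^{r/2}\,e^{\|\mathbf e\|^2/(2\tau^2)}\,N\big(\mathbf 0,(\sigma^2+\tau^2)\mathbf I_r\big).$$

*Proof.* The triangle and Cauchy–Schwarz inequalities give $\|\mathbf x\|^2/(\sigma^2+\tau^2)\le\|\mathbf x-\mathbf e\|^2/\sigma^2+\|\mathbf e\|^2/\tau^2$. Comparing the two densities proves the claim. □
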